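\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,listings,hyperref}

\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Dynamic Pricing for Online Set Cover in Terms of Frequency and Set Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Dynamic Pricing for Online Set Cover}
\institute{}
\maketitle

\begin{abstract}
We study online set cover on a known set system when the server can only post prices, and learns a client's element only after that client has bought a set. Bender, Desai, He, Thompson and Upreti gave an $f$-competitive pricing algorithm for frequency $f$. We show that for frequency at most $f\ge2$ and sets of size at most $\Delta\ge2$, the optimal competitive ratio has order
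\[
\ln\Big(1+\frac{f}{\ln\Delta}\Big)\,\ln\Big(1+\frac{\Delta}{\ln f}\Big),
\]
with leading constant $1$ when both factors tend to infinity. The upper bound is attained by deterministic prices for arbitrary positive costs. The lower bound holds even for randomized algorithms that assign sets directly. In particular, deterministic prices are $O(\log m\log n)$-competitive for $m$ sets and $n$ elements. We also show that on each individual set system, deterministic pricing loses at most a factor of $2$ against deterministic assignment, and that some systems force this loss.
\end{abstract}

\section{Introduction}
An online algorithm for set cover looks at a request and then decides which set will serve it. A dynamic pricing algorithm has to act first. It posts a price on every set, and the next client takes whichever suitable set is cheapest. Clients then have nothing to gain by misreporting, but the server must offer one ranking of the sets to every client who might arrive. This paper measures what that restriction costs, both in the worst case and on individual set systems.

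\subsection{Problem Statement}
An instance of Online Set Cover (OSC) consists of a universe $X$ of $n$ elements and a family $\cS$ of $m$ sets that covers $X$, with costs $c_S>0$. All of this is known in advance. Elements are requested one at a time, and each must be covered at once by an irrevocably purchased set. We write
\[
\cS_\eta=\{S\in\cS:\eta\in S\},\qquad w_\eta=\min_{S\in\cS_\eta}c_S .
\]
For integers $f,\Delta\ge2$, an \textbf{$(f,\Delta)$-system} is a set system in which $|\cS_\eta|\le f$ for every element and $|S|\le\Delta$ for every set.

In Dynamic Pricing Set Cover (DPSC) \cite{bender2024}, the server posts surcharges $\rho(S)\ge0$ before each request. A client whose element $\eta$ is still uncovered buys a set of $\cS_\eta$ that minimizes $\pi(S)=c_S+\rho(S)$. After a purchase the server learns $\eta$, as it does in the algorithm of \cite{bender2024}, and may change the surcharges. Requests for covered elements have no effect. Clients break ties by a common fixed ordering of $\cS$. Our upper bounds hold under any other tie-breaking rule as well.

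In either problem the cost is the sum of $c_S$ over the purchased sets. An algorithm is $\alpha$-competitive if on every request sequence its cost is at most $\alpha\,\Opt$, where $\Opt$ is the cost of a cheapest cover of the requests. For randomized algorithms we use the expected cost on a sequence fixed in advance.

\subsection{Related Work}
\subsubsection{Online Set Cover}
Alon et al.\ \cite{alon2009} gave a deterministic $O(\log m\log n)$-competitive algorithm. They also proved a deterministic lower bound of $\Omega\big(\frac{\log m\log n}{\log\log m+\log\log n}\big)$ for a wide range of $m$ and $n$. Buchbinder and Naor \cite{buchbinder2009} gave an $O(\log f)$-competitive fractional algorithm and treated the integral problem by derandomized rounding. Gupta and Nagarajan \cite{gupta2012} obtained a randomized $O(\log f\log\Delta)$-competitive algorithm, which does not need the set system in advance.

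Feige and Korman \cite{korman2004} proved an $\Omega(\log m\log n)$ lower bound for polynomial-time algorithms, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Unconditional superlogarithmic bounds for randomized algorithms are recent. Doron-Arad and Naor \cite{doron2026} proved $\Omega(\sqrt m)$, and Levin \cite{levin2026} proved $\Omega\big(\frac{\log m\log n}{\log\log m+\log\log n}\big)$ when the set system is revealed online.

\subsubsection{Dynamic Pricing}
Cohen et al.\ \cite{cohen2015} designed prices that follow simulated online algorithms for task systems, $k$-server and matching problems. Feldman, Fiat and Roytman \cite{feldman2017} showed that prices can be much weaker than assignment: for makespan on unrelated machines, the best ratio goes from logarithmic to linear.

Bender et al.\ \cite{bender2024} introduced DPSC. They showed that prices can reproduce an OSC algorithm exactly if and only if it is \emph{monotone}, meaning that its preferences among sets never form a cycle. From this they derived a deterministic $f$-competitive pricing algorithm, which is optimal among deterministic algorithms when $f$ is the only parameter. They noted that the algorithm of \cite{alon2009} is not monotone, and asked about bounds in other parameters, about randomization, and about servers that see only purchases. The table compares the upper bounds; $\Lambda$ is defined below.
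\begin{center}
\begin{tabular}{@{\quad}c@{\quad}|@{\quad}c@{\quad}|@{\quad}c@{\quad}|@{\quad}c@{\quad}}
Source & Ratio & Deterministic & Uses only prices\\\hline
\cite{alon2009} & $O(\log m\log n)$ & yes & no\\
\cite{gupta2012} & $O(\log f\log\Delta)$ & no & no\\
\cite{bender2024} & $f$ & yes & yes\\
Theorem \ref{thm:main} & $\min\{f,O(\Lambda)\}$ & yes & yes
\end{tabular}
\end{center}

\subsection{Our Results}
Throughout the paper, let
\[
A=\ln\Big(1+\frac f{\ln\Delta}\Big),\quad
B=\ln\Big(1+\frac\Delta{\ln f}\Big),\quad
\Lambda=AB,\quad \mu=\min\{A,B\}.
\]

\begin{theorem}\label{thm:main}
Let $f,\Delta\ge2$.
\begin{enumerate}
\item[(a)] There is a deterministic dynamic pricing algorithm whose competitive ratio on $(f,\Delta)$-systems is at most $\min\{f,O(\Lambda)\}$, and is also at most $(1+O(\mu^{-1/2}))\Lambda$.
\item[(b)] There is a unit-cost $(f,\Delta)$-system on which every randomized OSC algorithm has competitive ratio $\Omega(\Lambda)$. As $\mu\to\infty$, this lower bound is $(1-o(1))\Lambda$.
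\end{enumerate}
All implied constants are absolute.
\end{theorem}

The ratio is $o(f)$ whenever $f/\ln\Delta\to\infty$. For example, when $\Delta=f$ it is $(1+o(1))\ln^2f$. Taking $f=m$ and $\Delta=n$ gives deterministic prices with ratio $O(\log m\log n)$, and in fact at most $(1+o(1))\ln m\ln n$ as $m,n\to\infty$. We are not aware of a published deterministic bound that is polylogarithmic in $f$ and $\Delta$ alone, even for OSC.

By Theorem \ref{thm:main}, neither randomization nor direct assignment improves the leading term of the worst-case ratio as $\mu\to\infty$. On a particular set system direct assignment can help, and we determine by how much.

\begin{theorem}\label{thm:two}
If a set system admits a deterministic $\alpha$-competitive OSC algorithm, then it admits a deterministic $2\alpha$-competitive dynamic pricing algorithm. For every integer $d\ge2$ there is a set system whose optimal deterministic ratio is exactly $d$ for OSC and exactly $2d$ for DPSC.
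\end{theorem}

Section \ref{sec:reserve} introduces a simple family of pricing schemes, and Section \ref{sec:two} uses it to prove Theorem \ref{thm:two}. Section \ref{sec:main} gives the algorithm and the lower bound of Theorem \ref{thm:main}. In Section \ref{sec:conclusion} we observe that a deterministic server does need to learn the requested elements.

\section{Performance of \textsc{Greedy} with a Reserve}\label{sec:reserve}
With no surcharges, every uncovered client buys a cheapest set. This is the algorithm \textsc{Greedy}. It is $\Delta$-competitive, because the elements of a set $S$ in the optimal cover pay at most $c_S$ each. We improve it by giving priority to a growing family of sets, whose cost we are prepared to pay whether or not anyone buys them.

\begin{definition}[Reserve Prices]
Let $C=\max_S c_S$. Given a family $\cR\subseteq\cS$, called the \textbf{reserve}, set $\pi(S)=C$ for $S\in\cR$ and $\pi(S)=C+c_S$ for $S\notin\cR$. An element is \textbf{exposed} if no set of $\cR$ contains it. A \textbf{miss} is a request for an exposed element that no purchased set contains.
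\end{definition}

The corresponding surcharges are nonnegative. Write $c(\cR)=\sum_{S\in\cR}c_S$, and let $D$ be the sum of $w_\eta$ over all misses $\eta$.

\begin{lemma}\label{lem:reserve}
If the server posts reserve prices and never removes a set from the reserve, then its cost is at most $c(\cR)+D$, where $\cR$ is the final reserve.
\end{lemma}
\begin{proof}
Reserved sets are strictly cheaper than all others. An uncovered client who is not exposed therefore buys a reserved set, and no set is bought twice. At a miss $\eta$, all sets of $\cS_\eta$ carry the same surcharge, so the client buys a set of cost $w_\eta$. \qed
\end{proof}

\section{Equivalence of Pricing and Assignment up to a Factor of Two}\label{sec:two}
The characterization in \cite{bender2024} concerns reproducing an algorithm purchase by purchase. Reserve prices avoid this obstruction by following the algorithm one step late.

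\begin{lemma}\label{lem:two-upper}
On any set system, a deterministic $\alpha$-competitive OSC algorithm $\cA$ yields a deterministic $2\alpha$-competitive dynamic pricing algorithm.
\end{lemma}
\begin{proof}
Simulate $\cA$, and use the sets it has bought as the reserve. After each miss, give the missed element to $\cA$. The input of $\cA$ is a subsequence of the requests, so $c(\cR)\le\alpha\,\Opt$. A missed element $\eta$ is not yet covered in the simulation, so $\cA$ spends at least $w_\eta$ on it. Hence $D\le c(\cR)$, and Lemma \ref{lem:reserve} completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:two-lower}
For each integer $d\ge2$, some unit-cost set system has a deterministic $d$-competitive OSC algorithm, but no deterministic dynamic pricing algorithm with ratio below $2d$.
\end{lemma}
\begin{proof}
The elements are the non-root vertices of a complete ternary tree of depth $2d$. Each root-to-leaf path, without the root, is a set. In addition, for each vertex $u$ of odd depth there is a set $H_u$ consisting of $u$, its two siblings and its three children.

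Consider the OSC algorithm that serves an uncovered vertex $u$ of odd depth with $H_u$, and serves an uncovered child of such a vertex with $H_u$ as well. The elements of one path cause at most $d$ purchases. The elements of one set $H_u$ cause at most two: one for $u$ and its siblings, and one for its children. Summing over an optimal cover shows that the algorithm is $d$-competitive.

Now fix a deterministic pricing algorithm. Call a vertex \emph{clean} if no purchased set meets its subtree. The adversary walks down from the root, requesting each vertex it moves to. Until it reaches a leaf, it maintains that the current vertex $v$ has at least two clean children.

Suppose $v$ has even depth, and let $u,u'$ be clean children. Both lie in $H_u\cap H_{u'}$, so under the current prices it cannot be that $u$ would choose $H_u$ while $u'$ would choose $H_{u'}$. Say $u$ would not choose $H_u$, and request $u$. The client buys a path or the set of a sibling. Suppose instead that $v$ has odd depth, and request any clean child $u$. The client buys a path or $H_v$.

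In both cases the purchased set meets the subtree of at most one child of $u$, so the invariant is preserved. All $2d$ requests cause a purchase, and a single path covers them. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:two}]
The first claim is Lemma \ref{lem:two-upper}. On the system of Lemma \ref{lem:two-lower}, the optimal deterministic ratios $\alpha$ for OSC and $\beta$ for DPSC satisfy $2d\le\beta\le2\alpha\le2d$. \qed
\end{proof}

\section{An Asymptotically Optimal Pricing Algorithm}\label{sec:main}
To avoid the factor of $2$, we grow the reserve fast enough that misses contribute only a lower-order term. We first record some elementary facts about the parameters.

\begin{lemma}\label{lem:parameters}
For all $f,\Delta\ge2$ we have $\Lambda/2\le\min\{f,\Delta\}\le4e^\mu\Lambda$. If $\mu\ge1$, then also
\[
\ln(1+f/B)\le A+\ln(2+2A),\qquad \ln(1+\Delta/A)\le B+\ln(2+2B).
\]
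\end{lemma}
\begin{proof}
Exchanging $f$ and $\Delta$ exchanges $A$ and $B$, and we use this symmetry throughout. Since $A\le f/\ln\Delta$ and $B\le\ln(2\Delta)\le2\ln\Delta$, we have $\Lambda\le2f$. Likewise $\Lambda\le2\Delta$.

Because $\ln z\le z/2$ for $z>0$, we have $A\ge\ln f-\frac12\ln\Delta$ and $B\ge\ln\Delta-\frac12\ln f$. Adding these gives $\ln f+\ln\Delta\le2(A+B)$. If $A\le B$, it follows that $f=(e^A-1)\ln\Delta\le Ae^A\cdot4B=4e^\mu\Lambda$. If $B\le A$, the same bound holds for $\Delta$.

Finally, if $B\ge1$ then $(\ln\Delta)/B\le2+2A$, so $1+f/B\le(2+2A)e^A$. The last inequality of the lemma is symmetric. \qed
\end{proof}

\subsection{The Algorithm}
The algorithm keeps a weight $x_S$ for each set and a credit $\phi_\xi$ for each element. Weights grow multiplicatively as in \cite{alon2009,buchbinder2009}, with steps scaled by $w_\eta/c_S$ as in \cite{gupta2012}. Credits grow exponentially with the weight that an element receives, and they pay for reserving sets. They are a form of the potential used for derandomization in \cite{alon2009,buchbinder2009}. The purchase made at a miss plays the role of the alteration step of \cite{gupta2012}.

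The additional ingredient is the way credits are funded. An element has no credit until the weight on it reaches $1$. It then obtains a small credit, once only, by taking weight away from its own sets. Each set is taxed in this way at most $\Delta$ times. This removes all dependence on $n$, and it needs no estimate of $\Opt$.

Fix parameters $\eps\in(0,1]$ and $\sigma,\kappa>0$, and write
\[
a=\frac{\eps\kappa}{1+\kappa},\qquad
x(\xi)=\sum_{S\in\cS_\xi}x_S,\qquad
\Phi(S)=\sum_{\xi\in S\text{ exposed}}\phi_\xi .
\]

\begin{definition}[\textsc{CreditPrice}]
Start with $\cR=\emptyset$ and with all weights and credits equal to $0$. Always post the reserve prices of $\cR$. After the purchase at a miss $\eta$, perform the following update.
\end{definition}
\begin{lstlisting}[mathescape=true,numbers=left,columns=fullflexible,keepspaces=true]
For each $S\in\cS_\eta$ in turn:
    $\delta\leftarrow\eps(x_S+\sigma)\,w_\eta/c_S$ and $x_S\leftarrow x_S+\delta$.
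    $\phi_\xi\leftarrow e^{\delta}\phi_\xi$ for every exposed $\xi\in S$.
    If $\Phi(S)\ge c_S$ or $x_S\ge1/\eps$, add $S$ to $\cR$.
While some exposed $\xi$ has $\phi_\xi=0$ and $x(\xi)\ge1$:
    $\phi_\xi\leftarrow a\,w_\xi$.
    $x_S\leftarrow x_S/(1+\kappa w_\xi/c_S)$ for every $S\in\cS_\xi$.
While some exposed $\xi$ has $\phi_\xi\ge w_\xi$:
    Add a set of $\cS_\xi$ with cost $w_\xi$ to $\cR$.
\end{lstlisting}

We say that lines 6--7 \emph{activate} $\xi$. Credits never decrease, so each element is activated at most once. An update takes polynomially many arithmetic operations and exponentials. In the analysis we repeatedly use that $w_\xi\le c_S$ whenever $\xi\in S$. Let
\[
L=\ln\frac1a+2+\eps f\sigma,\qquad
U=1+\ln\Big(1+\frac1{\eps\sigma}\Big)+\kappa\Delta .
\]

\begin{lemma}\label{lem:load}
Between updates, every exposed element $\xi$ has $x(\xi)\le L$.
\end{lemma}
\begin{proof}
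By line 5, between updates an exposed element that has not been activated has $x(\xi)<1$. Lines 1--4 raise each $x_S$ by at most $\eps(x_S+\sigma)$, and no other line raises a weight. So at the moment of activation, $x(\xi)\le1+\eps+\eps f\sigma$.

From then on, as long as $\xi$ is exposed, we have $\phi_\xi=aw_\xi e^z$, where $z$ is the total of the increments made to sets of $\cS_\xi$ since the activation. By line 8, $\phi_\xi<w_\xi$ between updates. Hence $z<\ln(1/a)$, and $x(\xi)\le1+\eps+\eps f\sigma+z\le L$. \qed
\end{proof}

\begin{lemma}\label{lem:potential}
The final reserve satisfies $c(\cR)\le\eps(1+\eps)(L+f\sigma)D$.
\end{lemma}
\begin{proof}
Consider the potential
\[
\Psi=c(\cR)+\sum_{\xi\text{ exposed}}\phi_\xi+\eps\sum_{S\notin\cR}c_Sx_S .
\]
It starts at $0$ and is always at least $c(\cR)$. We bound its growth during the update for a miss $\eta$.

\emph{Lines 2--4.} The set $S$ is unreserved when its turn begins, because $\eta$ was exposed and earlier turns reserve only other sets. Let $P$ be the value of $\Phi(S)$ at that time. If $e^\delta P\ge c_S$, then $S$ is reserved and its elements cease to be exposed. The turn then raises $\Psi$ by at most
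\[
c_S-P\le c_S(1-e^{-\delta})\le c_S\delta .
\]
If $e^\delta P<c_S$, then line 2 adds $\eps c_S\delta$ and line 3 adds $(e^\delta-1)P\le c_S(1-e^{-\delta})\le c_S\delta$. In this case line 4 reserves $S$ only if $\eps c_Sx_S\ge c_S$, which does not raise $\Psi$. So every turn raises $\Psi$ by at most $(1+\eps)c_S\delta$.

\emph{Lines 6--7.} The credits rise by $aw_\xi$. All sets of $\cS_\xi$ are unreserved and $x(\xi)\ge1$, so the last term of $\Psi$ falls by
\[
\eps\sum_{S\in\cS_\xi}\frac{\kappa w_\xi x_S}{1+\kappa w_\xi/c_S}
\ \ge\ \frac{\eps\kappa}{1+\kappa}\,w_\xi\,x(\xi)\ \ge\ aw_\xi .
\]

\emph{Line 9.} The cost of the reserve rises by $w_\xi$, and the credit $\phi_\xi\ge w_\xi$ leaves the potential.

Thus only lines 2--4 can raise $\Psi$. With $x$ denoting the weights before the update, Lemma \ref{lem:load} bounds the total increase by
\[
(1+\eps)\sum_{S\in\cS_\eta}\eps(x_S+\sigma)w_\eta\le\eps(1+\eps)(L+f\sigma)w_\eta .
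\]
Summing over the misses proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:misses}
The misses satisfy $D\le\frac{1+\eps}{\eps}\,U\cdot\Opt$.
\end{lemma}
\begin{proof}
Fix a set $S$ and follow the quantity $\lambda=\ln(1+x_S/\sigma)$, which starts at $0$. A miss $\eta\in S$ raises it by
\[
\ln\Big(1+\frac{\eps w_\eta}{c_S}\Big)\ge\frac{\eps}{1+\eps}\cdot\frac{w_\eta}{c_S}.
\]
The activation of an element of $S$ lowers it by at most $\ln(1+\kappa)\le\kappa$, and this happens at most $\Delta$ times. Nothing else changes $\lambda$.

The weight $x_S$ is raised only while $S$ is unreserved, and hence only from a value below $1/\eps$. So $\lambda\le\ln(1+\eps)+\ln(1+1/(\eps\sigma))$ at all times. It follows that the sum of $w_\eta$ over the misses in $S$ is at most $\frac{1+\eps}{\eps}Uc_S$. Now sum over the sets of an optimal cover. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
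Suppose $\mu\ge1$. With $\eps=\mu^{-1/2}$, $\sigma=\eps B/f$ and $\kappa=\eps A/\Delta$, the algorithm \textsc{CreditPrice} is $(1+O(\mu^{-1/2}))\Lambda$-competitive on $(f,\Delta)$-systems.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:reserve}, \ref{lem:potential} and \ref{lem:misses}, the competitive ratio is at most
\[
(1+\eps)^2\,U\,(L+f\sigma+1/\eps).
\]
Our choices give $1+1/(\eps\sigma)\le\mu(1+f/B)$ and $1/a\le\mu(1+\Delta/A)$. By Lemma \ref{lem:parameters},
\begin{align*}
U&\le A+\ln(2+2A)+\ln\mu+1+\eps A,\\
L+f\sigma+1/\eps&\le B+\ln(2+2B)+\ln\mu+2+2\eps B+\sqrt\mu .
\end{align*}
Since $1\le\mu\le A,B$, we have $\sqrt A\le\eps A$ and $\sqrt B\le\eps B$. The right-hand sides are therefore $(1+O(\eps))A$ and $(1+O(\eps))B$. \qed
\end{proof}

\subsection{A Matching Lower Bound}
The hard instance has two layers. The inner layer forces the algorithm to own about $B$ useful sets for each set of a hidden cover. The outer layer repeatedly makes a random fraction of all sets useless, so that this stock must be replaced about $A$ times. Two-layer constructions of this kind appear in \cite{korman2004,levin2026}, and our outer layer iterates the standard harmonic lower bound for fractional set cover. The inner layer hides the cover with random cyclic shifts. It uses the following family of functions, a relative of the partition systems of Feige \cite{feige1998}.

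In this subsection $\eps\le1/12$ is the reciprocal of a positive integer, and $b,h$ are positive integers. Write $[k]=\{1,\dots,k\}$ and put
\[
q=2b/\eps,\qquad K=\lceil2\eps^{-2}\ln(2q)\rceil,\qquad M=\lceil e^{1/\eps}\rceil .
\]

\begin{lemma}\label{lem:family}
There is a family $\cF$ of at most $\lceil qKe^{b/(1-\eps)}\rceil$ functions $\psi:\mathbb Z_q\to[K]$ with the following property. Let $Z_1,\dots,Z_K\subseteq\mathbb Z_q$ satisfy $\sum_i|Z_i|\le Kb$, and let $s\in\mathbb Z_q^K$ be uniformly random. Then with probability at least $1/2$, some $\psi\in\cF$ has $j+s_{\psi(j)}\notin Z_{\psi(j)}$ for all $j\in\mathbb Z_q$.
\end{lemma}
\begin{proof}
For a tuple $(Z'_1,\dots,Z'_K)$ of subsets of $\mathbb Z_q$, let $p_j$ be the fraction of indices $i$ with $j\in Z'_i$. Call the tuple \emph{spread} if $\sum_jp_j\le b$ and every $p_j\le\eps$. Say that $\psi$ \emph{avoids} the tuple if $j\notin Z'_{\psi(j)}$ for all $j$. A uniformly random function avoids a given spread tuple with probability
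\[
\prod_j(1-p_j)\ge\exp\Big(-\sum_j\frac{p_j}{1-\eps}\Big)\ge e^{-b/(1-\eps)}.
\]
Draw $\lceil qKe^{b/(1-\eps)}\rceil$ functions independently. The probability that none avoids the tuple is at most $e^{-qK}$, and there are only $2^{qK}$ tuples. Hence some outcome $\cF$ contains an avoiding function for every spread tuple.

It remains to show that the tuple $Z'_i=Z_i-s_i$ is spread with probability at least $1/2$. The condition $\sum_jp_j\le b$ always holds. For each $j$, the number $p_j$ is an average of $K$ independent indicators, and its mean is at most $b/q=\eps/2$. Hoeffding's inequality gives $\Pr[p_j>\eps]\le e^{-\eps^2K/2}\le1/(2q)$. A union bound over $j$ finishes the proof. \qed
\end{proof}

\subsubsection{Phases and windows}
There is a phase $(k,r)$ for each $k=1,\dots,h$ and, within each $k$, for $r=M,M-1,\dots,2$. A \emph{window} of phase $(k,r)$ is a subset of $[M]^h$ of the form
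\[
W=\{y_1\}\times\dots\times\{y_{k-1}\}\times I\times[M]^{h-k},\qquad I\subseteq[M],\quad |I|=r .
\]
Each point of $[M]^h$ lies in at most $2^M$ windows of a given phase. Every phase consists of $Kq$ rounds, and we number all rounds consecutively from $1$ to $T=h(M-1)Kq$.

\subsubsection{The set system}
Let $G=[K]^T$. There is a unit-cost set $S(g,j,y)$ for every $g\in G$, $j\in\mathbb Z_q$ and $y\in[M]^h$, and we say that this set \emph{lies over} $g$. A \emph{$t$-line} is a tuple $\ell=(g^1,\dots,g^K)$ of points of $G$ that agree outside coordinate $t$ and have $g^i_t=i$. For each $t$, the $t$-lines partition $G$.

There is an element $(t,\ell,W,s,\psi)$ for every round $t$, every $t$-line $\ell=(g^1,\dots,g^K)$, every window $W$ of the phase of round $t$, every $s\in\mathbb Z_q^K$ and every $\psi\in\cF$. It belongs to exactly the sets
\begin{equation}\label{eq:incidence}
S\big(g^{\psi(j)},\,j+s_{\psi(j)},\,y\big),\qquad j\in\mathbb Z_q,\quad y\in W .
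\end{equation}
To keep the sets distinct, give each one a private element that is never requested. A set meets one line in each round, so
\begin{equation}\label{eq:size}
\max_\eta|\cS_\eta|\le qM^h,\qquad \max_S|S|\le1+T\,2^Mq^K|\cF| .
\end{equation}

\subsubsection{The requests}
The current window $W$ starts as $[M]^h$. In round $t$, draw a uniformly random $s^t\in\mathbb Z_q^K$ and request the elements $(t,\ell,W,s^t,\psi)$ for all $\ell$ and $\psi$, in a fixed order. At the end of each phase, delete a uniformly random member of $I$. This produces a window of the next phase or, after the last phase, a single point $y^*$. Each draw uses fresh randomness.

\begin{lemma}\label{lem:hard}
On this set system, every randomized OSC algorithm has competitive ratio at least $\frac{1-\eps}{1+\eps}\,b\,h\ln M$.
\end{lemma}
\begin{proof}
We first show that $\Opt\le|G|$ for every outcome. Define $\theta(g)=\sum_{t=1}^Ts^t_{g_t}\in\mathbb Z_q$, and take the sets $S(g,\theta(g),y^*)$ for $g\in G$. On any $t$-line there is a $j_0$ such that $\theta(g^i)=j_0+s^t_i$ for all $i$. Putting $j=j_0$ and $y=y^*$ in \eqref{eq:incidence} shows that these sets cover every element requested on that line in round $t$.

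Now fix a deterministic algorithm. Call a purchased set $S(g,j,y)$ \emph{live} while $y$ is in the current window. Fix a phase, and let $N$ be the number of live sets at its end, just before the window shrinks. At no time during the phase are there more than $N$ live sets.

Consider the start of a round $t$ of this phase. Call a $t$-line \emph{light} if at most $Kb$ live sets lie over its points. At least $|G|/K-N/(Kb)$ lines are light. For a light line $(g^1,\dots,g^K)$, let $Z_i$ consist of those $j$ for which some $S(g^i,j,y)$ is live. The vector $s^t$ is independent of the past. By Lemma \ref{lem:family}, with conditional probability at least $1/2$, some element requested on this line lies in no set purchased before the round. In that event the algorithm must buy a new live set over the line during the round.

The $t$-lines are disjoint, so the expected number of live sets bought in the round is at least $(b|G|-\mathbb E[N])/(2Kb)$. Summing over the $Kq=2Kb/\eps$ rounds of the phase gives $\mathbb E[N]\ge(b|G|-\mathbb E[N])/\eps$, that is,
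\[
\mathbb E[N]\ge\frac{b|G|}{1+\eps}.
\]
At the end of phase $(k,r)$, each live set stops being live with conditional probability $1/r$. This happens to a set at most once, since the windows are nested. The expected cost is therefore at least
\[
\frac{b|G|}{1+\eps}\cdot h\sum_{r=2}^M\frac1r
\ \ge\ \frac{b|G|}{1+\eps}\cdot h(\ln M-1)
\ \ge\ \frac{1-\eps}{1+\eps}\,b\,h\ln M\cdot|G| .
\]
The request distribution does not depend on the algorithm. Averaging over the coins of a randomized algorithm shows that its expected cost is this large on some fixed sequence. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
For each $\eps$ as above there is a constant $C_\eps\ge1$ with the following property. Whenever $\mu\ge C_\eps$, some unit-cost $(f,\Delta)$-system forces every randomized OSC algorithm to have ratio at least $(1-6\eps)\Lambda$.
\end{lemma}
\begin{proof}
Fix $\eps$. All estimates below hold once $\mu$ is large enough in terms of $\eps$. Choose
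\[
b=\Big\lfloor(1-2\eps)\ln\frac{\Delta}{\ln f}\Big\rfloor,\qquad h=\lfloor\log_M(f/q)\rfloor .
\]
Since $\ln(\Delta/\ln f)\ge B-1$, we have $b\ge(1-3\eps)B$. Also $f\ge3$, so $b\le\ln\Delta$ and $q\le(2/\eps)\ln\Delta$. Hence
\[
h\ln M\ge\ln\frac{f}{qM}\ge A-1-\ln\frac{2M}{\eps}\ge(1-\eps)A .
\]
In particular, $b$ and $h$ are positive.

By \eqref{eq:size} the frequency is at most $qM^h\le f$. For the set size, note that $M$ depends only on $\eps$, while $q=O_\eps(b)$, $K=O_\eps(\ln b)$ and $h\le\ln f$. So \eqref{eq:size} gives
\[
\max_S|S|\le h\exp\Big(\frac b{1-\eps}+O_\eps(\ln^2b)\Big)\le h\,e^{b/(1-2\eps)}\le\ln f\cdot\frac\Delta{\ln f}=\Delta .
\]
By Lemma \ref{lem:hard}, the ratio is at least $\frac{(1-\eps)^2(1-3\eps)}{1+\eps}AB\ge(1-6\eps)\Lambda$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
(a) Among \textsc{Greedy}, the $f$-competitive pricing algorithm of \cite{bender2024}, and (if $\mu\ge1$) \textsc{CreditPrice}, run the one with the best guarantee. The ratio is at most $\min\{f,\Delta\}$. For $\mu\ge1$, the remaining bounds follow from Lemma \ref{lem:upper}. For $\mu<1$, they follow from $\min\{f,\Delta\}\le4e\Lambda$ in Lemma \ref{lem:parameters}.

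(b) Lemma \ref{lem:lower} gives the bound $(1-o(1))\Lambda$ as $\mu\to\infty$. It also gives the bound $\Lambda/2$ whenever $\mu\ge C$, where $C=C_{1/12}$.

Suppose next that $A<C$, so that $f<e^C\ln\Delta$. As $\Lambda\le2f$, it suffices to prove a lower bound of $\Omega(f)$. Every ratio is at least $1$, so we may assume that $f$ exceeds a large constant. Put $\Delta'=\lfloor\exp(e^{-C}f)\rfloor$, which satisfies $2\le\Delta'\le\Delta$. The parameters of the pair $(f,\Delta')$ satisfy
\[
A'\ge C,\qquad B'\ge\ln\Delta'-\ln\ln f\ge e^{-C}f/2\ge C .
\]
Lemma \ref{lem:lower} thus gives a lower bound of $A'B'/2=\Omega(f)$ on an $(f,\Delta')$-system, which is also an $(f,\Delta)$-system. If $B<C$, the same argument with $f$ and $\Delta$ exchanged gives $\Omega(\Delta)$, and $\Lambda\le2\Delta$. \qed
\end{proof}

\section{Conclusion and Further Work}\label{sec:conclusion}
We have determined the optimal ratio of dynamic pricing on $(f,\Delta)$-systems up to a constant factor, and up to a factor $1+o(1)$ as $\mu\to\infty$. Our algorithms use the identity of the requested element after a purchase. Bender et al.\ \cite{bender2024} asked whether withholding such information can make a pricing problem harder. For DPSC it does.

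\begin{proposition}
For all $f,\Delta\ge2$, the optimal ratio on $(f,\Delta)$-systems among deterministic pricing algorithms that see only the sequence of purchased sets is exactly $\Delta$.
\end{proposition}
\begin{proof}
\textsc{Greedy} attains $\Delta$. For the lower bound, let the elements be the edges of the complete graph on $\Delta+1$ vertices, and identify each vertex with the unit-cost set of its edges. Define $v_1,\dots,v_{\Delta+1}$ inductively: $v_i$ is the remaining vertex that clients rank first under the prices posted after the purchases $v_1,\dots,v_{i-1}$. Request the edges $v_iv_{\Delta+1}$ for $i=1,\dots,\Delta$. The $i$th client buys $v_i$, while $v_{\Delta+1}$ covers every request. \qed
\end{proof}

At frequency $2$, then, hiding the elements raises the deterministic ratio from $2$ to $\Delta$.

Several questions remain. We have not found the leading constant when $f=\Theta(\ln\Delta)$ or $\Delta=\Theta(\ln f)$. Our hard instances have far more than $f$ sets and far more than $\Delta$ elements, so they do not show that the bound $(1+o(1))\ln m\ln n$ is tight. Finally, Theorem \ref{thm:two} leaves open which natural classes of set systems can be priced with no loss at all.

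\end{document}
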